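\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\HH}{\mathcal H}
\newcommand{\g}{\mathfrak g}
\newcommand{\pp}{\mathfrak p}
\newcommand{\uu}{\mathfrak u}
\newcommand{\nn}{\mathfrak n}
\newcommand{\ttt}{\mathfrak t}
\newcommand{\ep}{\varepsilon}
\newcommand{\cop}{\mathcal{COP}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spa}{span}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

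\title{Cones whose complementarity set is defined by bilinear equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The complementarity set of a proper cone in $\R^n$ is a topological manifold of dimension $n$. For a symmetric cone it is defined, near every strictly complementary pair, by $n$ bilinear equations whose Jacobian has full rank. We find all cones and all pairs that admit such a description, with no smoothness or algebraicity assumption on the cone.

Near such a pair the complementarity set is always that of a product of a homogeneous cone and copies of two exceptional four-dimensional cones: the cone of cubic polynomials nonnegative on an interval, and its dual. If the equations are required to hold on the whole complementarity set, then full rank at a single pair forces the cone to be homogeneous, and full rank at all strictly complementary pairs forces it to be symmetric. Thus for a non-homogeneous cone, however large its Lyapunov rank, every square optimality system built from bilinear identities is singular at every optimal pair.
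\end{abstract}

\noindent\textbf{AMS classification:} 90C25, 90C33, 90C46, 52A20, 17B70

\section{Introduction}\label{S1}

Consider a proper cone $\K$ in $V=\R^n$, that is, a closed convex cone that has interior points and contains no line. We write linear functionals as row vectors, so the dual cone is $\K^*=\{s\in V^*: sx\ge 0\ \forall x\in\K\}$. The optimality conditions of a linear program over $\K$ amount to $n$ linear equations together with the requirement that the primal-dual pair lie in the \emph{complementarity set}
\[
\CC(\K):=\{(x,s)\in\K\times\K^*:\ sx=0\}.
\]
Moreau's decomposition gives the following fact, see \cite{AS,RNPA}.

\begin{theorem}\label{moreau}
The map $(x,s)\mapsto x-s^\top$ is a homeomorphism of $\CC(\K)$ onto $\R^n$.
\end{theorem}

One therefore expects complementarity to supply $n$ further equations. For a symmetric cone these are the components of the Jordan product $x\circ s=0$. They are bilinear, and their differentials are independent at every strictly complementary pair. The latter property makes the Newton matrix nonsingular at a nondegenerate solution \cite{AHO,Fay}.

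Rudolf, Noyan, Papp and Alizadeh \cite{RNPA} studied which other cones have $n$ bilinear complementarity relations, and showed that cones of nonnegative univariate polynomials have only a bounded number of them. Gowda and Tao \cite{GT} identified the space of all relations,
\[
\g(\K):=\{L\in\R^{n\times n}:\ sLx=0\ \ \forall (x,s)\in\CC(\K)\},
\]
with the Lie algebra of the automorphism group of $\K$. Its dimension is the \emph{Lyapunov rank}, and $\K$ is called \emph{perfect} if this rank is at least $n$. The rank has since been computed for many cones \cite{Szn,GNS,IL,OB}, and non-symmetric perfect cones have been found \cite{Szn,GNS}.

The Lyapunov rank counts linearly independent matrices, which is not the same as counting independent equations. For instance, the product of any cone with a second-order cone of large dimension is perfect, although the second factor says nothing about the first. In a study of the copositive cone, Kostyukova \cite{Kos} took a different point of view: the equations need hold only near a given pair, and their independence is measured by the rank of the Jacobian. Under nondegeneracy assumptions, a bilinear system of this kind is constructed in \cite{Kos} with the help of additional variables. This suggests a question about the original variables.
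\begin{quote}
For which proper cones, and near which pairs, is the complementarity set defined by $n$ bilinear equations in $(x,s)$ whose Jacobian has rank $n$?
\end{quote}

In this paper we answer the question for all proper cones.
\begin{itemize}
\item Such equations exist near a pair if and only if the complementarity set coincides there with that of a product $\HH\times\M^k\times(\M^*)^l$ near a pair of a specified type. Here $\HH$ is a homogeneous cone and $\M\subset\R^4$ is the cone over an arc of the twisted cubic (Theorem \ref{main}).
\item Relations from $\g(\K)$ have rank $n$ at some pair if and only if $\K$ is homogeneous, and then $n$ fixed relations have rank $n$ at almost every pair (Theorem \ref{homog}). For any other cone, the optimal pair of a conic program is never an isolated complex solution of the resulting square system (Corollary \ref{newton}).
\item These relations have rank $n$ at all strictly complementary pairs if and only if $\K$ is symmetric (Theorem \ref{symm}).
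\end{itemize}

The ``if'' part of the last statement is the known result of \cite{AHO,Fay}. For homogeneous cones, complementarity has been expressed through $T$-algebra products in \cite{KTX}, and our normal form for complementary pairs extends the description of boundary orbits in \cite{Ishi00}. To our knowledge, the local classification and the two converse statements are new. We rely on Vinberg's theory \cite{Vin63}, and the cone in Proposition \ref{three} is a variant of the Siegel construction used there. The filtration in Proposition \ref{grading} is modelled on the osculating spaces of projective differential geometry \cite{GH}. Conormal bundles that contain an open orbit are a classical subject in the theory of prehomogeneous vector spaces \cite{SKKO}, where binary cubics are a standard example. Our classification shows how few of them are compatible with convexity.

Section \ref{S2} gives the definitions and introduces the exceptional cone. In Section \ref{S3} we attach a graded Lie algebra to a system of bilinear equations. Section \ref{S4} contains the local classification, and Section \ref{S5} treats relations valid on the whole complementarity set. In Section \ref{S6} we return to copositive matrices. Two technical statements are proved in the appendix.

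\section{Problem statement}\label{S2}

We denote the identity matrix by $E$ and put $q_L(x,s):=sLx$. Products of sets of matrices and vectors, such as $\g A$ or $\uu^kx$, denote linear spans. The \emph{hyperbolic part} $L_h$ of a real matrix $L$ is the real matrix that acts as $\operatorname{Re}\lambda$ on the generalized eigenspace of each eigenvalue $\lambda$ of $L$. It is a polynomial in $L$, it is diagonalizable over $\R$, and $\ad L_h=(\ad L)_h$, where $(\ad L)Y=[L,Y]=LY-YL$.

A proper cone is \emph{homogeneous} if its linear automorphisms act transitively on its interior. It is \emph{symmetric} if it is also self-dual for some inner product. A pair $(x,s)\in\CC(\K)$ is \emph{strictly complementary} if $x\in\ri(\K\cap s^\perp)$ and $s\in\ri(\K^*\cap x^\perp)$.

\begin{definition}
A pair $z^0=(x^0,s^0)\in\CC(\K)$ is \emph{bilinear} if there are matrices $Q_1,\dots,Q_n$ such that the functions $q_{Q_i}$ vanish on $\CC(\K)$ near $z^0$ and have linearly independent differentials at $z^0$. The germ of $\CC(\K)$ at $z^0$ is then called a \emph{bilinear germ}. The pair is \emph{regular} if the $Q_i$ can be chosen in $\g(\K)$.
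\end{definition}

Two germs are \emph{equivalent} if one is carried to the other by a map $(x,s)\mapsto(\Phi x,s\Phi^{-1})$, where $\Phi$ is a linear isomorphism. Theorem \ref{moreau} and invariance of domain give the next lemma.

\begin{lemma}\label{domain}
Let $\Lambda\subset V\times V^*$ be an $n$-dimensional submanifold through $z^0\in\CC(\K)$. If one of the sets $\Lambda$, $\CC(\K)$ contains the other near $z^0$, then they coincide near $z^0$.
\end{lemma}

In particular, near a bilinear pair the equations $q_{Q_i}=0$ define $\CC(\K)$ without any cone constraints, and $\CC(\K)$ is an analytic manifold there.

\begin{remark}\label{affine}
The same pairs are obtained if we allow functions $sQx+\sigma x+sv+c$. Indeed, $\CC(\K)$ is invariant under separate positive scalings of $x$ and $s$, so the four terms vanish separately on $\CC(\K)$ near $z^0$. If $\sigma\ne0$, then $s^0\neq0$, since otherwise $\sigma$ would vanish on a neighborhood of $x^0$ in $\K$. Choose $w$ with $s^0w=1$. The bilinear function $(sw)(\sigma x)$ vanishes on the germ and has the same differential at $z^0$ as $\sigma x$. The term $sv$ is treated in the same way.
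\end{remark}

We now describe the exceptional example. Put
\[
\gamma(t):=(1,t,t^2,t^3)^\top,\qquad \M:=\operatorname{cone}\{\gamma(t):\ |t|\le1\}.
\]
If we identify $s$ with the polynomial $s\gamma(t)$, then $\M^*$ is the cone of cubics that are nonnegative on $[-1,1]$. We call $(\gamma(0),t^2)$ the \emph{cubic pair} of $\M$, and $(t^2,\gamma(0))$ the cubic pair of $\M^*$. By Lemma \ref{domain}, near its cubic pair $\CC(\M)$ consists of the pairs
\begin{equation}\label{cubic}
\big(\lambda\gamma(\tau),\ \mu(t-\tau)^2+\nu(t-\tau)^3\big),\qquad (\lambda,\tau,\mu,\nu)\ \text{close to}\ (1,0,1,0).
\end{equation}
With coordinates numbered from $0$ to $3$, these pairs satisfy
\[
\sum_{k=0}^3 s_kx_k=0,\qquad \sum_{k=0}^3 ks_kx_k=0,\qquad \sum_{k=1}^3 ks_kx_{k-1}=0,\qquad \sum_{k=0}^2(3-k)s_kx_{k+1}=0 .
\]
The differentials at the cubic pair are $ds_0+dx_2$, $2dx_2$, $ds_1+2dx_1$ and $dx_3$. So both cubic pairs are bilinear. The vectors $x$ in \eqref{cubic} form a two-dimensional surface that spans $\R^4$. This happens for no germ of a homogeneous cone in $\R^4$, since every such cone is a product of half-lines and second-order cones.

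Our aim is to show that homogeneous cones and this example account for all bilinear pairs, and then to determine the cones that have regular pairs.

\section{Auxiliary constructions and results}\label{S3}

We use the following facts about a proper cone $\K$, see \cite[Ch.~I]{FK}. The function $F(x)=\log\int_{\K^*}e^{-sx}ds$ is smooth on $\inte\K$, has positive definite Hessian, and tends to $+\infty$ at the boundary. For an automorphism $g$ we have $F(gx)=F(x)-\log|\det g|$. The map $x\mapsto x^*:=-F'(x)$ is a bijection of $\inte\K$ onto $\inte\K^*$, and
\begin{equation}\label{star}
(gx)^*=x^*g^{-1},\qquad x^*Lx=\tr L\quad\forall L\in\g(\K).
\end{equation}
Stabilizers of interior points are compact. Finally, \emph{a group of automorphisms with an open orbit in $\inte\K$ is transitive on $\inte\K$}. Indeed, in the invariant Riemannian metric $F''$ the orbit contains a ball of fixed radius about each of its points, so it is also closed.

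\begin{theorem}[Vinberg]\label{vinberg}
Let $G$ be the identity component of a real algebraic subgroup of $GL(W)$. Suppose that $G$ acts transitively on the interior $\Omega$ of a proper cone in $W$, and let $e\in\Omega$. Then there are a decomposition $W=\bigoplus_{1\le k\le l\le r}W_{kl}$ and elements $H_1,\dots,H_r$ of the Lie algebra of $G$ such that $W_{kk}=\R e_k\ne0$, $e=e_1+\dots+e_r$, and $H_m$ acts on $W_{kl}$ as the scalar $\delta_{km}+\delta_{lm}$.
\end{theorem}

This combines two results. By \cite{Vin61}, $G$ is the product of a connected triangular group and a compact group. The compact group fixes a point of $\Omega$, so the triangular group is simply transitive. The statement is then the normal decomposition of the associated clan \cite[Ch.~II]{Vin63}.

Let $\Lambda$ be a bilinear germ at $z^0=(x^0,s^0)\in\CC(\K)$. We represent it by a small connected analytic manifold and put
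\begin{gather*}
\g:=\{L:\ q_L=0\text{ on }\Lambda\},\qquad A:=\spa(\K\cap (s^0)^\perp),\qquad B:=\spa(\K^*\cap (x^0)^\perp),\\
\beta(L,L'):=s^0LL'x^0\quad (L,L'\in\g).
\end{gather*}
By analyticity, $\g$ does not depend on the representative.

\begin{proposition}\label{lie}
The following statements hold.
\begin{enumerate}
\item[i)] $L\in\g$ if and only if the vector field $(Lx,-sL)$ is tangent to $\Lambda$, and these fields span the tangent space at $z^0$. The space $\g$ is a Lie algebra that contains $E$, equals its own normalizer, and contains the hyperbolic parts of its elements.
\item[ii)] The pair $z^0$ is strictly complementary, $A\times B$ is contained in $\Lambda$ near $z^0$, and $\g A=\g x^0=B^\perp$, $B\g=s^0\g=A^\perp$.
\item[iii)] The form $\beta$ is symmetric and positive semidefinite. Its kernel is the subalgebra $\pp:=\{L\in\g:Lx^0\in A\}=\{L\in\g:LA\subset A\}$.
\item[iv)] For every $(a,b)\in A\times B$ there is $L\in\pp$ with $Lx^0=a$ and $s^0L=b$.
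\end{enumerate}
\end{proposition}

\begin{proof}
i) Along a curve $(x(t),s(t))$ in $\Lambda$, the function $s(0)x(t)$ has a minimum at $t=0$. So the form $s\,dx$ vanishes on $\Lambda$. Hence $\Lambda$ is Lagrangian for the symplectic form $\omega((x_1,s_1),(x_2,s_2))=s_2x_1-s_1x_2$. Since $dq_L=\omega((Lx,-sL),\cdot\,)$, the field $(Lx,-sL)$ is tangent to $\Lambda$ whenever $L\in\g$, and the fields of $Q_1,\dots,Q_n$ are independent at $z^0$. Conversely, if the field of $L$ is tangent, then $s\,dx=0$ gives $sLx=0$. Thus $\g$ is a Lie algebra, and clearly $E\in\g$.

Let $Z$ be the common zero set of all $q_L$, $L\in\g$. It coincides with $\Lambda$ near $z^0$. If $[Y,\g]\subset\g$, then the flow $(e^{tY}x,se^{-tY})$ preserves $Z$, and so $Y\in\g$. This applies to $Y=L_h$ for $L\in\g$, because $\ad L_h$ is a polynomial in $\ad L$.

ii) Near $x^0$, the convex set $\K\cap(s^0)^\perp$ coincides with the subspace $\{x:(x,s^0)\in Z\}=(s^0\g)^\perp$. So $x^0$ lies in its relative interior, and $A=(s^0\g)^\perp$. The same holds for $s^0$ and $B=(\g x^0)^\perp$. An element of $\K^*$ that vanishes at $x^0$ therefore vanishes on $A$. Hence all pairs in $A\times B$ close to $z^0$ are complementary. This gives $B\g A=0$, and the equalities follow.

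iii) Let $(x,s)\in\Lambda$. The form $(L,L')\mapsto sLL'x$ is symmetric, since $s[L,L']x=0$. It is positive semidefinite, since $0\le se^{tL}x=\frac{t^2}2sL^2x+O(t^3)$ for small $t$. The kernel of $\beta$ consists of those $L$ for which $Lx^0\in(s^0\g)^\perp=A$. For such $L$, the linear function $a\mapsto s^0L^2a$ on $A$ is nonnegative near $x^0$ and vanishes at $x^0$, so it is zero. For $a\in A$ close to $x^0$, semidefiniteness at $(a,s^0)$ now gives $s^0\g La=0$, that is, $La\in A$.

iv) By ii), the vector $(a,-b)$ is tangent to $\Lambda$ at $z^0$. It remains to apply i) and iii).
\end{proof}

We call a germ of an analytic submanifold of $V\times V^*$ \emph{reduced} if its vectors $x$ span $V$ and its vectors $s$ span $V^*$.

\begin{lemma}\label{factor}
Let $V=V'\oplus V''$, and let a bilinear germ $\Lambda$ be a product $\Lambda'\times\Lambda''$ of germs of analytic submanifolds of $V'\times V'^*$ and $V''\times V''^*$. If $\Lambda'$ is reduced and $\dim\Lambda'=\dim V'$, then $\Lambda'$ is a bilinear germ of a proper cone in $V'$.
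\end{lemma}

\begin{proof}
Let $(x'',s'')$ be the base point of $\Lambda''$. Rescaling the $V'$-component of $x^0$ slightly does not take us out of $\Lambda$, so $s''x''=0$. For two points of $\Lambda'$ we then have $s_1'x_2'=(s_1'+s'')(x_2'+x'')\ge0$, with equality when the points coincide. Let $\K'$ be the closed convex cone generated by the vectors $x'$ of $\Lambda'$. Its dual contains the vectors $s'$, so $\K'$ is proper, and $\Lambda'$ is a germ of $\CC(\K')$ by Lemma \ref{domain}. If we fix $(x'',s'')$ in the equations of $\Lambda$, we obtain equations of rank $\dim V'$ for $\Lambda'$. They are of the type considered in Remark \ref{affine}.
\end{proof}

\begin{lemma}\label{reduce}
Every bilinear germ is the product of a reduced bilinear germ and the germ of a simplicial cone at a regular pair. Either factor may have dimension zero.
\end{lemma}

\begin{proof}
Let $V^+$ be the span of the vectors $x$ of $\Lambda$, and let $V^-$ be the common kernel of the vectors $s$. Both spaces are $\g$-invariant by Proposition \ref{lie}~i). Hence $V^-\subset A\subset V^+$ and $(V^+)^\perp\subset B$. For $(x,s)\in\Lambda$, $a\in V^-$, $b\in(V^+)^\perp$ and $L\in\g$ we get $(s+b)L(x+a)=0$. So, if $V^+=V^-\oplus V'$ and $V=V^+\oplus C$, then
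\[
\Lambda=(V^-\times\{0\})\times\Lambda'\times(\{0\}\times C^*)
\]
near $z^0$. Here $\Lambda'$ is reduced, and Lemma \ref{factor} applies to it.

If $V^-\ne0$, then $x^0\ne0$ by strict complementarity, and we choose $V'$ so that $x^0\notin V'$. If $C\neq0$, then $s^0\ne0$, and we choose $C$ so that $s^0|_C\ne0$. Every nonzero vector is interior to some simplicial cone. So the two outer factors are germs of simplicial cones at pairs $(x,0)$ and $(0,s)$ with $x$ and $s$ interior. Such pairs are regular, by the equations $s_kx_k=0$.
\end{proof}

In the rest of this section, $\Lambda$ is a reduced bilinear germ and $V\neq0$. By Proposition \ref{lie} there is $h\in\pp$ with
\[
hx^0=0,\qquad s^0h=2s^0 .
\]
Passing to the hyperbolic part, we may assume that $h$ is diagonalizable over $\R$. Let $V_k$ and $\g_k$ be the eigenspaces of $h$ and $\ad h$ for the eigenvalue $k$, which we call the \emph{degree}. We regard $V_k^*$ as a subspace of $V^*$ and put $\uu:=\g_1$.

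\begin{proposition}\label{grading}
All degrees are integers, and the following statements hold.
\begin{enumerate}
\item[i)] $A=\bigoplus_{k\le0}V_k$, $B=\bigoplus_{k\ge2}V_k^*$, $\pp=\bigoplus_{k\le0}\g_k$ and $\g=\pp\oplus\uu$.
\item[ii)] $\uu$ is commutative, $\beta$ is positive definite on $\uu$, and $V_k=\uu^kx^0$, $V^*_{2-k}=s^0\uu^k$ for all $k\ge1$.
\item[iii)] For $k\ge0$, $a\in V_{-k}$ and $b\in V^*_{2+k}$ there is $L\in\g_{-k}$ with $Lx^0=a$, $s^0L=b$.
\item[iv)] $\Lambda$ consists of the pairs $(e^ua,\,be^{-u})$ with $(u,a,b)\in\uu\times A\times B$ close to $(0,x^0,s^0)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $L\in\g_k$ we have $2k\beta(L,L)=s^0[h,L^2]x^0=2\beta(L,L)$. So $\ad h$ is the identity on $\g/\pp$. Define an increasing chain of subspaces by
\[
T_0=A,\qquad T_{k+1}=\g T_k\quad(k\ge0),\qquad T_{k-1}=\{v:\g v\subset T_k\}\quad(k\le0).
\]
Then $\g T_k\subset T_{k+1}$ for all $k$, and $\pp T_k\subset T_k$ by induction on $|k|$. The union of the $T_k$ is $\g$-invariant and contains $x^0$. Their intersection is $\g$-invariant and is annihilated by $s^0$. Since $\Lambda$ is reduced and is the local orbit of $z^0$, the union is $V$ and the intersection is $0$.

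The map $L\mapsto Lx^0$ identifies $\g/\pp$ with $T_1/T_0$, so $h$ acts on $T_1/T_0$ as $1$. For $k\ge1$, the space $T_{k+1}/T_k$ is a quotient of $(\g/\pp)\otimes(T_k/T_{k-1})$. For $k\le0$, the space $T_k/T_{k-1}$ embeds into $\operatorname{Hom}(\g/\pp,T_{k+1}/T_k)$. Hence $h$ acts on every $T_k/T_{k-1}$ as $k$, and $T_k=\bigoplus_{l\le k}V_l$. Together with $T_1=B^\perp$, this gives i).

It follows that $[\uu,\uu]\subset\g_2=0$ and that $\beta$ is definite on $\uu$. In particular $V_1=\uu x^0$ and $V_1^*=s^0\uu$. The surjections and embeddings above give the rest of ii) by induction. Statement iii) is the homogeneous part of Proposition \ref{lie}~iv). The map in iv) takes values in $\Lambda$, its differential at $(0,x^0,s^0)$ is injective, and its domain has dimension $n$.
\end{proof}

These statements are symmetric in $x$ and $s$. Exchanging $\K$ and $\K^*$ transposes the matrices, replaces $h$ by $2E-h$ and $V_k$ by $V^*_{2-k}$, and preserves the degrees in $\g$.

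Let $G_0$ be the connected linear group with Lie algebra $\g_0$. By Proposition \ref{lie}~i), it is the identity component of the algebraic group $\{g: g\g g^{-1}=\g,\ gh=hg\}$. It acts on $V_0\times V_2^*$ by $(a,b)\mapsto(ga,bg^{-1})$. Put
\[
\Omega_0:=\{a\in V_0:\ s^0u^2a>0\ \ \forall u\in\uu\setminus\{0\}\},\qquad
\Omega_2:=\{b\in V_2^*:\ bu^2x^0>0\ \ \forall u\in\uu\setminus\{0\}\}.
\]

\begin{lemma}\label{omega}
The sets $\Omega_0$ and $\Omega_2$ are interiors of proper cones, and $G_0$ is transitive on $\Omega_0\times\Omega_2$. For $(a,b)\in\Omega_0\times\Omega_2$, the map $u\mapsto ua$ is a bijection of $\uu$ onto $V_1$, and $bu^2a\ge0$ for all $u\in\uu$.
\end{lemma}

\begin{proof}
By Proposition \ref{grading}~ii), the symmetric form $(u,v)\mapsto s^0uva$ determines $a\in V_0$. So $\Omega_0$ is a linear section of the positive definite cone, and it contains $x^0$. The form is nondegenerate exactly when $\uu a=V_1$. Thus $\Omega_0$ is a connected component of the $G_0$-invariant set $\{a:\uu a=V_1\}$, and so it is invariant. The same holds for $\Omega_2$. By Proposition \ref{grading}~iii) with $k=0$, the orbit of $(x^0,s^0)$ is open, so the action is transitive. The last assertions hold at $(x^0,s^0)$, and hence on its orbit.
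\end{proof}

Let $\mathfrak m:=\{Y\in\g_0:Yx^0=0,\ s^0Y=0\}$. For $Y\in\mathfrak m$, the identity $s^0[Y,uv]x^0=0$ says that $\ad Y$ is skew-symmetric on $(\uu,\beta)$. By Proposition \ref{grading}~ii), the $\mathfrak m$-modules $V_k$ and $V^*_{2-k}$, $k\ge1$, are quotients of symmetric powers of $\uu$. Therefore
\begin{equation}\label{skew}
\text{all elements of $\mathfrak m$ are skew-symmetric for some inner product on }V.
\end{equation}

Apply Theorem \ref{vinberg} to the image of $G_0$ in $GL(V_0\times V_2^*)$, with $e=(x^0,s^0)$. Lift the elements $H_k$ to $\g_0$ and replace the lifts by their hyperbolic parts. \emph{These lifts commute.} Indeed, the kernel of the action is an ideal of $\g_0$ contained in $\mathfrak m$. By \eqref{skew} it has no nonzero nilpotent element, so it contains no eigenvector of $\ad H_k$ with nonzero eigenvalue. Thus $\ad H_k$ vanishes on this ideal, which contains $[H_k,H_l]$. So $(\ad H_k)^2H_l=0$, and $[H_k,H_l]=0$ because $\ad H_k$ is diagonalizable.

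Each $e_k$ spans a joint eigenspace, so it lies in $V_0$ or in $V_2^*$. We split the index set accordingly into disjoint sets $I$ and $J$, write $x_i$ $(i\in I)$ and $s_j$ $(j\in J)$ for the vectors $e_k$, and change the sign of $H_j$ for $j\in J$. Then
\[
x^0=\sum_{i\in I}x_i,\qquad s^0=\sum_{j\in J}s_j,\qquad H_kx_i=2\delta_{ik}x_i,\qquad s_jH_k=2\delta_{jk}s_j .
\]
Let $\ttt$ be the span of the $H_k$, and let $\{\ep_k\}$ be the dual basis. The joint eigenvalues of $\ttt$ on $V$ and on $\g$ are called \emph{weights} and \emph{roots}. We write $V[\lambda]$ for a weight space and $\uu(i,j)$ for the subspace of $\uu$ with root $\ep_j-\ep_i$. We also put $\uu(i):=\sum_{j\in J}\uu(i,j)$ and $\uu(j):=\sum_{i\in I}\uu(i,j)$.

\begin{proposition}\label{weights}
The following statements hold.
\begin{enumerate}
\item[i)] $\uu=\bigoplus_{i\in I,\,j\in J}\uu(i,j)$. If $u\in\uu(i,j)$, then $ux_{i'}=0$ for $i'\ne i$ and $s_{j'}u=0$ for $j'\neq j$.
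\item[ii)] For $k\ge1$ we have $V_k=\sum_{i\in I}\uu(i)^kx_i$ and $V^*_{2-k}=\sum_{j\in J}s_j\uu(j)^k$. So the weights of $V_k$ and of $V_{2-k}$ have, respectively, the forms
\[
\ep_{j_1}+\dots+\ep_{j_k}-(k-2)\ep_i,\qquad \ep_{i_1}+\dots+\ep_{i_k}-(k-2)\ep_j\qquad(i,i_m\in I,\ \ j,j_m\in J).
\]
\item[iii)] $h=\sum_{j\in J}H_j$, and $\dim V[2\ep_k]=1$ for all $k\in I\cup J$.
\item[iv)] Every element of $\g$ that commutes with $\ttt$ lies in $\ttt+\mathfrak m$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $0\ne u\in\uu$ have root $\alpha$. Since $\beta(u,u)>0$, some $s_ju^2x_i$ is nonzero, and this forces $2\alpha=2\ep_j-2\ep_i$. Because $V_1^*=s^0\uu$, every weight of $V_1$ has nonnegative coefficients at the $\ep_k$ with $k\in I$. For $i'\ne i$, the weight $2\ep_{i'}+\ep_j-\ep_i$ of $ux_{i'}$ violates this, so $ux_{i'}=0$. By symmetry $s_{j'}u=0$. This proves i).

Statement ii) follows from i), the commutativity of $\uu$ and Proposition \ref{grading}~ii). By ii), the matrix $\sum_{j\in J}H_j$ acts on each $V_k$ as $k$. So $V[2\ep_k]$ lies in $V_0$ or in $V_2$, and it is a line by Theorem \ref{vinberg}. Finally, an element that commutes with $\ttt$ has degree $0$, and by iii) all $x_i$ and $s_j$ are eigenvectors of it. Subtracting an element of $\ttt$ makes the corresponding eigenvalues zero.
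\end{proof}

\section{Classification of bilinear pairs}\label{S4}

In the next three propositions, $\Lambda$ is a reduced bilinear germ with $V\ne0$, and we keep the notation of Section \ref{S3}. We first treat the case in which only the degrees $0$, $1$, $2$ occur.

\begin{proposition}\label{three}
If $V=V_0\oplus V_1\oplus V_2$, then $\Lambda$ is the germ of a homogeneous cone at a regular pair.
\end{proposition}

\begin{proof}
Let $\Omega_2^*\subset V_2$ be the interior of the dual cone of $\Omega_2$. By Lemma \ref{omega}, the map
\[
(u,a,c)\mapsto e^u(a+c)=a+ua+\big(\tfrac12u^2a+c\big)
\]
is a diffeomorphism of $\uu\times\Omega_0\times V_2$ onto $\Omega_0\times V_1\times V_2$. Let $\Omega$ be the image of $\uu\times\Omega_0\times\Omega_2^*$. It is an open cone. By Lemma \ref{omega} and \eqref{star}, $G_0$ is transitive on $\Omega_0\times\Omega_2^*$. So $\Omega$ is an orbit of the group $\exp(\uu)G_0$.

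For $v\in\uu$ and $b$ in the closure $\overline{\Omega}_2$ we have
\[
be^{-v}e^u(a+c)=\tfrac12\,b(u-v)^2a+bc .
\]
The first term is nonnegative and vanishes at $v=u$. Hence
\[
\Omega=\{x\in\Omega_0\times V_1\times V_2:\ be^{-v}x>0\ \ \forall v\in\uu,\ \forall b\in\overline{\Omega}_2\setminus\{0\}\},
\]
and $\Omega$ is convex. Let $\HH$ be its closure. The functionals $be^{-v}$ lie in $\HH^*$ and span $V^*$, so $\HH$ is a proper homogeneous cone. It contains the vectors $e^ua$ with $a\in\Omega_0$. By Proposition \ref{grading}~iv) and Lemma \ref{domain}, $\Lambda$ is a germ of $\CC(\HH)$. Elements of negative degree annihilate $x^0$ and $s^0$. So the fields of $\g_0\oplus\uu\subset\g(\HH)$ already span the tangent space, and $z^0$ is regular.
\end{proof}

To control the other degrees we use the kernel of the trace form,
\[
\nn:=\{Y\in\g:\ \tr(YL)=0\ \ \forall L\in\g\}.
\]
It is an ideal of $\g$, so it is spanned by root vectors. It has two further properties.
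\begin{enumerate}
\item[(N1)] \emph{An element $Y\in\nn$ has no nonzero real eigenvalue.} Indeed, $0=\tr(YY_h)=\sum(\operatorname{Re}\lambda)^2$, where $\lambda$ runs through the eigenvalues of $Y$.
\item[(N2)] \emph{A root vector of negative degree that is not in $\nn$ has root $\ep_i-\ep_j$ for some $i\in I$, $j\in J$.} Indeed, it pairs nontrivially with a vector of the opposite root, and that vector lies in $\uu$. In particular, $\g_k\subset\nn$ for $k\le-2$.
\end{enumerate}

\begin{proposition}\label{radical}
If $L\in\nn$ has negative degree, then $s^0L=0$ and $Lx^0=0$. Consequently $V_k=0$ for $k\ge4$ and for $k\le-2$.
\end{proposition}

\begin{proof}
The second assertion follows from the first, (N2) and Proposition \ref{grading}~iii). By symmetry it suffices to prove that $s^0L=0$.

Suppose that $L\in\nn$ is a root vector of degree $2-m$, where $m\ge3$, with $s^0L\ne0$. Choose it so that $m$ is maximal. By (N2) and Proposition \ref{grading}~iii), $V_k=0$ for $k>m$. Since $2m-2>m$, we get
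\begin{equation}\label{square}
s^0L^2=0 .
\end{equation}
The functional $s^0L$ is nonzero on $\uu(i)^mx_i$ for some $i\in I$, which we fix. Let $\mathfrak c$ be the centralizer in $\g$ of the elements $H_{i'}$, $i'\in I\setminus\{i\}$. A comparison of weights shows that $L\in\mathfrak c$. Also $\mathfrak c\cap\uu=\uu(i)$.

\emph{Step 1: every root vector $Y\in\nn\cap\mathfrak c$ of degree at most $0$ annihilates $x_i$.}

Let $W=\bigoplus W_k$ be the common kernel in $V$ of the $H_{i'}$, $i'\in I\setminus\{i\}$. It is $\mathfrak c$-invariant, and $W_0=\R x_i$ by Proposition \ref{weights}. So in degree $0$ the claim follows from (N1).

Let $Y$ have negative degree, and suppose that $Yx_i\ne0$. For $k<0$, Proposition \ref{weights}~ii) shows that $\uu(i')W_k=0$ for $i'\ne i$. By Proposition \ref{grading}~ii) we conclude that
\begin{equation}\label{inj}
\uu(i)w\ne0\qquad\text{for all } w\in W_k\setminus\{0\},\ k<0 .
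\end{equation}
Starting from $Yx_i$, we thus find a nonzero $w\in W_{-1}$. Then $uw=\ell(u)x_i$ for a nonzero linear form $\ell$ on $\uu(i)$. Commutativity gives $\ell(u)vx_i=\ell(v)ux_i$ for all $u,v\in\uu(i)$. The map $u\mapsto ux_i=ux^0$ is injective on $\uu(i)$, so $\uu(i)$ is a line. Let $u$ span it, and let $\alpha$ be its root.

By \eqref{inj}, each $W_k$ with $k\le0$ has dimension at most one and weight $2\ep_i+k\alpha$. So the root of $Y$ is an integer multiple of $\alpha$. The space $W':=\bigoplus_kV[2\ep_i+k\alpha]$ is therefore invariant under $u$ and $Y$. Its summand with index $k\ge0$ is $\R u^kx_i$, by Proposition \ref{weights}. Together with \eqref{inj}, this shows that $u$ acts on $W'$ as a single Jordan block.

An operator that commutes with a Jordan block is a polynomial in it. So no nonzero operator of negative degree on $W'$ commutes with $u$. Applying $\ad u$ to $Y$ repeatedly, we reach an element of $\nn$ of degree $0$ that is nonzero on $W'$. The graded pieces of $W'$ are lines, so this element has a nonzero real eigenvalue. This contradicts (N1).

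\emph{Step 2.} For $\sigma\in V^*$ consider the polynomial $f_\sigma(u):=\sigma e^ux_i$ on $\uu(i)$. All terms of the expansion $e^{-u}Le^u=\sum_k(-\ad u)^kL/k!$ lie in $\nn\cap\mathfrak c$. Let $\xi(u)\in\uu(i)$ be the term of degree $1$. By Step 1,
\[
f_{\sigma L}(u)=\sigma e^u\xi(u)x_i=(Df_\sigma)(u),
\]
where $D$ is differentiation along the polynomial vector field $\xi$. The polynomials $f_\sigma$ include all linear forms on $\uu(i)$, and $L$ is nilpotent. Hence the derivation $D$ is locally nilpotent, and $e^{tD}$ is an automorphism of the polynomial ring for each $t\in\R$.

The polynomial $f_{s^0}(u)=\frac12\beta(u,u)$ is a sum of squares. So is its image under $e^{tD}$, which equals $f_{s^0}+tf_{s^0L}$ by \eqref{square}. Since $t$ is arbitrary, $f_{s^0L}=0$. But $f_{s^0L}(u)=s^0Lu^mx_i/m!$ is a nonzero polynomial by the choice of $i$. This contradiction completes the proof.
\end{proof}

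\begin{proposition}\label{split}
If $V_3\ne0$, then $\Lambda$ is equivalent to the product of a reduced bilinear germ and the germ of $\CC(\M)$ at its cubic pair. If $V_{-1}\ne0$, the same holds with $\M^*$ in place of $\M$.
\end{proposition}

\begin{proof}
By symmetry it suffices to treat the case $V_3\ne0$.

\emph{Step 1: choice of a root vector.} Take a nonzero joint eigenvector $\sigma\in V_3^*$ of $\ttt$. By Proposition \ref{grading}~iii) there is $L\in\g_{-1}$ with $s^0L=\sigma$ and $Lx^0=0$. By Proposition \ref{radical} we may discard the root components of $L$ that lie in $\nn$. By (N2) we are left with $L=\sum L_{ij}$, where $L_{ij}\notin\nn$ has root $\ep_i-\ep_j$.

The functional $s_lL_{ij}$ is supported on $V[2\ep_l+\ep_j-\ep_i]$, and these weights are different for different triples $(i,j,l)$. Likewise, the vectors $L_{ij}x_k$ have pairwise different weights. So all $L_{ij}x_k$ vanish, and exactly one $s_lL_{ij}$ does not. We fix this triple $(i,j,l)$ and replace $L$ by $L_{ij}$. Then
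\begin{equation}\label{L}
L\notin\nn,\qquad Lx_k=0\ \ (k\in I),\qquad s_kL=0\ \ (k\in J\setminus\{l\}),\qquad s_lL\ne0 .
\end{equation}

\emph{Step 2: an $\mathfrak{sl}_2$-triple.} Put $\alpha=\ep_j-\ep_i$. Since $L\notin\nn$, there is a nonzero $u\in\uu(i,j)$ such that $\beta(u,v)=\tr(vL)$ for all $v\in\uu(i,j)$. By Proposition \ref{weights}~iv), $[u,L]=H+Y$, where $H\in\ttt$ and $Y\in\mathfrak m$ commutes with $\ttt$. By \eqref{skew}, $Y$ has trace zero on each weight space, so $\tr(YH)=0$. Therefore
\[
\tr Y^2=\tr(Y[u,L])=\tr([Y,u]L)=\beta(u,[Y,u])=0,
\]
and $Y=0$ by \eqref{skew}. The same computation gives $\tr(H'H)=\alpha(H')\beta(u,u)$ for all $H'\in\ttt$. Hence $H\ne0$ and $\alpha(H)>0$. After rescaling $u$ we have
\[
[u,L]=H,\qquad [H,u]=2u,\qquad [H,L]=-2L .
\]
In particular, all eigenvalues of $H$ on $V$ are integers. Put $\eta_k:=\ep_k(H)$. From \eqref{L} and Proposition \ref{weights}~i) we obtain
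\[
\eta_j-\eta_i=2,\qquad \eta_k=0\quad\text{for }k\notin\{i,j,l\}.
\]

\emph{Step 3: $\eta_i=-\frac32$ and $l=j$.} Since $Lx_i=0$, the vectors $u^kx_i$ span an irreducible $\mathfrak{sl}_2$-module of dimension $1-2\eta_i$. This dimension is $3$ or $4$, because $u^2x_i\ne0$ and $V_4=0$. Suppose that it is $3$, so that $\eta_i=-1$, $\eta_j=1$ and $u^3x_i=0$.

If $l=j$, there is a nonzero $w\in V[3\ep_j-\ep_i]$. We have $uw\in V_4=0$ and $Lw\in V[2\ep_j]=\R u^2x_i$. So $4w=Hw=uLw=0$, a contradiction.

If $l\ne j$, then $s_lu=0$, $s_lL\ne0$ and $s_lL^2=0$. So $s_l$ generates a two-dimensional irreducible module, and $2\eta_l$ is odd. On the other hand, $2\ep_l+\ep_j-\ep_i$ is a weight of $V_3$, so $\uu(i,l)\ne0$ by Proposition \ref{weights}~ii). Then $\ep_i+\ep_l$ is a weight of $V_1$, and $H$ has the non-integer eigenvalue $\eta_l-1$. This is again a contradiction.

Thus the dimension is $4$, and $\eta_i=-\frac32$, $\eta_j=\frac12$. The vector $Lu^3x_i$ is a nonzero multiple of $u^2x_i$. So $s_jL\ne0$, which means that $l=j$.

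\emph{Step 4: splitting.} For $k\notin\{i,j\}$, the numbers $\eta_i+\eta_k$ and $\eta_j+\eta_k$ are not integers. So $\ep_i+\ep_k$ and $\ep_j+\ep_k$ are not weights, and $\uu(i)=\uu(j)=\uu(i,j)$. On $\uu(i,j)x_i$ the matrix $H$ acts as $-1$, so $u$ maps this space injectively into the line $V[2\ep_j]$. Hence $\uu=\R u\oplus\uu'$, where the roots of $\uu'$ involve neither $\ep_i$ nor $\ep_j$.

By Proposition \ref{weights}~ii), $V=V'\oplus V''$, where the weights of $V'$ involve neither $\ep_i$ nor $\ep_j$, and the weights of $V''$ are among the $2\ep_i+k\alpha$, $-1\le k\le3$. A comparison of weights gives $uV'=0$ and $\uu'V''=0$. The case $k=-1$ does not occur, since $H$ would have the eigenvalue $-5$ but not the eigenvalue $5$. Thus $V''$ has the basis $u^kx_i/k!$, $0\le k\le3$.

The parametrization in Proposition \ref{grading}~iv) now shows that $\Lambda=\Lambda'\times\Lambda''$. Rescale $u$ so that $s_ju^2x_i=2$. In the above basis we then have $e^{tu}x_i=\gamma(t)$ and $s_j\gamma(t)=t^2$, so $\Lambda''$ is the germ \eqref{cubic}. The factor $\Lambda'$ is reduced because $\Lambda$ is, and it is a bilinear germ by Lemma \ref{factor}.
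\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\K$ be a proper cone. A pair $z^0\in\CC(\K)$ is bilinear if and only if the germ of $\CC(\K)$ at $z^0$ is equivalent to a germ of
\[
\CC\big(\HH\times\M^k\times(\M^*)^l\big),\qquad k,l\ge0,
\]
where $\HH$ is a homogeneous cone, possibly of dimension zero, and the base point consists of a regular pair of $\HH$ and the cubic pairs of the other factors.
\end{theorem}

\begin{proof}
Regular pairs and cubic pairs are bilinear, and a product of bilinear germs is bilinear. So the condition is sufficient.

For necessity, note that a product of homogeneous cones is homogeneous and that a product of regular pairs is regular. By Lemma \ref{reduce} we may therefore assume that the germ is reduced. We use induction on $n$, the case $n=0$ being trivial. If $V_3\ne0$ or $V_{-1}\ne0$, we apply Proposition \ref{split} and the induction hypothesis. Otherwise $V=V_0\oplus V_1\oplus V_2$ by Proposition \ref{radical}, and Proposition \ref{three} applies.
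\end{proof}

The regular pairs of a homogeneous cone form finitely many orbits of its automorphism group, and each orbit contains a diagonal pair (Proposition \ref{normal}).

\section{Independence of the relations valid on the whole complementarity set}\label{S5}

We now turn to the relations $q_L$ with $L\in\g(\K)$, which are the ones counted by the Lyapunov rank. Put
\[
\kappa(\K):=n-\max_{x\in V}\ \dim\g(\K)x .
\]
The maximum is attained on a dense open subset of $V$. So $\kappa(\K)=0$ if and only if the automorphism group has an open orbit in $\inte\K$, that is, if and only if $\K$ is homogeneous.

\begin{theorem}\label{defect}
At every point of $\CC(\K)$, the set of complex solutions of the system $q_L=0$, $L\in\g(\K)$, has local dimension at least $n+\kappa(\K)$. In particular, the Jacobian of this system has rank at most $n-\kappa(\K)$ everywhere on $\CC(\K)$.
\end{theorem}

\begin{proof}
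Let $(x^0,s^0)\in\CC(\K)$ and $v=x^0-(s^0)^\top$. For $\mu>0$, let $x_\mu$ minimize $\frac12\|x-v\|^2+\mu F(x)$ over $\inte\K$, and put $s_\mu=\mu x_\mu^*\in\K^*$. Then $x_\mu-s_\mu^\top=v$, and $s_\mu x_\mu=n\mu$ by \eqref{star}. So $\|x_\mu\|^2+\|s_\mu\|^2=\|v\|^2+2n\mu$, and all limit points of $(x_\mu,s_\mu)$ as $\mu\to0$ are complementary. By Theorem \ref{moreau}, $(x_\mu,s_\mu)\to(x^0,s^0)$. After a small perturbation of $x_\mu$, we see that $(x^0,s^0)$ is a limit of points $(\bar x,\mu\bar x^*)$ with $\bar x\in\inte\K$ and $\dim\g(\K)\bar x=n-\kappa(\K)$.

Let $q$ be the polynomial map whose components are the $q_L$, with $L$ running through a basis of $\g(\K)$. By \eqref{star}, $q$ is constant on the set
\[
\{(x,\ \mu x^*+\sigma):\ x\text{ close to }\bar x,\ \ \sigma\in(\g(\K)x)^\perp\},
\]
which is a real manifold of dimension $n+\kappa(\K)$. So the complex fibre of $q$ through $(\bar x,\mu\bar x^*)$ has at least this dimension there. The local dimension of the fibres of a complex polynomial map is upper semicontinuous on the source. This proves the first assertion. The second follows because the dimension of the kernel of the Jacobian is at least the local dimension.
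\end{proof}

\begin{theorem}\label{homog}
For a proper cone $\K$ the following conditions are equivalent:
\begin{enumerate}
\item[i)] $\CC(\K)$ contains a regular pair;
\item[ii)] $\K$ is homogeneous;
\item[iii)] there are $Q_1,\dots,Q_n\in\g(\K)$ such that the differentials of the $q_{Q_i}$ are independent on an open subset of $\CC(\K)$ that has full measure in the coordinates of Theorem \ref{moreau}.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{defect} shows that i) implies ii), and clearly iii) implies i). Let $\K$ be homogeneous. By Proposition \ref{normal}, an $n$-dimensional group of automorphisms has finitely many orbits in $\CC(\K)$. Let $Q_1,\dots,Q_n$ be a basis of its Lie algebra. The rank of the differentials of the $q_{Q_i}$ at a pair is the rank of the vectors $(Q_ix,-sQ_i)$, which is the dimension of the orbit of that pair. The orbits of dimension less than $n$ have measure zero.
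\end{proof}

Consider a conic program $\min\{cx: Rx=b,\ x\in\K\}$ with $R\in\R^{m\times n}$. Any matrices $Q_1,\dots,Q_n\in\g(\K)$ give a square system
\begin{equation}\label{kkt}
Rx=b,\qquad yR+s=c,\qquad sQ_ix=0\quad(i=1,\dots,n).
\end{equation}
We call a solution $(x,y,s)$ of \eqref{kkt} \emph{optimal} if $(x,s)\in\CC(\K)$.

\begin{corollary}\label{newton}
If $\K$ is not homogeneous, then for all $R,b,c$ and all choices of the $Q_i$, every optimal solution of \eqref{kkt} lies on a set of complex solutions of dimension at least $\kappa(\K)\ge1$. So the Jacobian of \eqref{kkt} is singular there.

If $\K$ is homogeneous, then the $Q_i$ can be chosen so that, for every $R$ and almost every $(b,c)$, the Jacobian is nonsingular at every optimal solution.
\end{corollary}

\begin{proof}
The first assertion follows from Theorem \ref{defect}, since we add $m$ variables and $m+n$ equations. For the second, choose the $Q_i$ as in the proof of Theorem \ref{homog}. For each of the finitely many orbits $O$, consider the map $(x,s,y)\mapsto(Rx,\,yR+s)$ on $O\times\R^m$. By Sard's theorem, almost every $(b,c)$ is a regular value of all these maps. Its preimages lie over orbits of dimension $n$, and the differential of the map is bijective there. The tangent space of such an orbit is the common kernel of the differentials of the $q_{Q_i}$. So the Jacobian of \eqref{kkt} has zero kernel.
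\end{proof}

By Proposition \ref{lie}~ii), every regular pair is strictly complementary. The converse characterizes symmetric cones.

\begin{theorem}\label{symm}
A proper cone is symmetric if and only if all its strictly complementary pairs are regular.
\end{theorem}

\begin{proof}
For symmetric cones we recall the known argument. Complementary elements $x,s$ of a Euclidean Jordan algebra have a common Jordan frame and satisfy $x\circ s=0$. Strict complementarity means that $x+s\in\inte\K$. The derivative of $x\circ s$ in the direction $(v,v)$ is $(x+s)\circ v$, and this is then an invertible function of $v$.

Conversely, let all strictly complementary pairs be regular. The pairs $(x,0)$ with $x\in\inte\K$ are among them, so $\K$ is homogeneous. Let $G$ be the identity component of its automorphism group. The identity component of the normalizer of $\g(\K)$ in $GL(V)$ preserves every open $G$-orbit, in particular $\inte\K$. So it equals $G$. Hence $G$ is the identity component of an algebraic group, and $\g(\K)$ contains the hyperbolic parts of its elements. We show that the unipotent radical $N$ of $G$ is trivial.

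Let $\mathcal F$ be the cone of all $N$-fixed vectors of $\K$. Put $\mathcal F_2=\K^*\cap\mathcal F^\perp$ and $\mathcal F_1=\K\cap\mathcal F_2^\perp\supset\mathcal F$. These cones are $G$-invariant, since $N$ is normal. Choose $x\in\ri\mathcal F_1$ and $s\in\ri\mathcal F_2$. Then $\K\cap s^\perp=\mathcal F_1$ and $\K^*\cap x^\perp=\mathcal F_2$. So $(x,s)$ is strictly complementary, hence regular, and the fields of $\g(\K)$ span its tangent space.

Put $A=\spa\mathcal F_1$ and $B=\spa\mathcal F_2$. Proposition \ref{lie} gives $B^\perp=\g(\K)x\subset A$, so $A=B^\perp$. It also gives $h\in\g(\K)$, which we may take diagonalizable over $\R$, with $hx=0$ and $sh=2s$. The group $e^{th}$ fixes a relative interior point of $\mathcal F_1$, so it is bounded on $A$, and $h|_A=0$. In the same way $h$ acts as $2$ on $B=(V/A)^*$. Thus $\Pi:=h/2$ is a projection with kernel $A$. It maps $\K$ into $\K$, because $\Pi=\lim_{t\to\infty}e^{t(h-2E)}$.

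The eigenvalues of $\ad\Pi$ lie in $\{0,\pm1\}$. If $Y\in\g(\K)$ satisfies $[\Pi,Y]=\pm Y$, then $Y^2=0$. So $v+tYv\in\K$ for all $v\in\K$ and $t\in\R$, which forces $Y=0$. Hence $\Pi$ commutes with $G$. If $B\ne0$, then $\K\cap\Pi V$ is a nonzero closed $N$-invariant cone. By Proposition \ref{fixed} it contains a nonzero $N$-fixed vector. This is impossible, since $\mathcal F\subset\ker\Pi$.

So $\mathcal F_2=0$, and $\mathcal F$ meets $\inte\K$. Then $N$ lies in a compact stabilizer, and it is trivial.

Thus $G$ is reductive. By Mostow's theorem \cite{Mos}, a reductive real algebraic linear group is closed under taking adjoints for some inner product. Use this inner product to identify $V^*$ with $V$. By \eqref{star}, both $\inte\K$ and $\inte\K^*$ are orbits of $G$. If they were disjoint, a separating vector $v\ne0$ would satisfy $v\in\K^*$ and $-v\in\K$, so that $\|v\|^2\le0$. Hence the two orbits coincide, and $\K=\K^*$.
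\end{proof}

\section{Some comments on the cone of copositive matrices}\label{S6}

Let $\cop(p)$ be the cone of copositive $p\times p$ matrices, so that $n=p(p+1)/2$. For a nonempty $P\subset\{1,\dots,p\}$, let $X_P$ be the corresponding principal submatrix. Under three assumptions, labelled j)--jjj), Kostyukova \cite{Kos} describes $\CC(\cop(p))$ near a pair $(X^0,U^0)$ by equations $X_PW_P+W_PX_P=0$. Here $P$ runs through the supports of the components of the zero set of $X^0$, and $U$ is the sum of the additional variables $W_P$, padded with zeros. The next two examples show that these variables can sometimes be removed, but not always.

\medskip
\emph{A bilinear pair.} The example in \cite[Section 4]{Kos} has $p=3$ and the supports $\{1,2\}$ and $\{2,3\}$. Its germ is that of the cone
\[
\{X:\ X_{\{1,2\}}\succeq0,\ X_{\{2,3\}}\succeq0,\ X_{13}\ge0\}.
\]
This is the product of a half-line and one of Vinberg's two five-dimensional non-symmetric homogeneous cones. The germ is defined by the six independent equations
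\[
(XU)_{11}=(XU)_{22}=(XU)_{33}=(XU)_{21}=(XU)_{23}=X_{13}U_{13}=0 .
\]

\medskip
\emph{A pair that is not bilinear.} Let $p=4$, $\tau(k)=e_k+e_{k+1}$, and
\[
X^0=\begin{pmatrix}1&-1&2&2\\-1&1&-1&2\\2&-1&1&-1\\2&2&-1&1\end{pmatrix},\qquad U^0=\sum_{k=1}^3\tau(k)\tau(k)^\top .
\]
The zeros of $X^0$ are the multiples of the $\tau(k)$, and $X^0\tau(k)$ is positive outside the support of $\tau(k)$. So j)--jjj) hold.

Put $\delta_k(X)=X_{kk}X_{k+1,k+1}-X_{k,k+1}^2$. A matrix $X$ close to $X^0$ with $\delta_1=\delta_2=\delta_3=0$ is the sum of a positive semidefinite matrix of rank one and a nonnegative matrix. By Lemma \ref{domain}, the germ consists of these $X$ together with $U=\sum\lambda_k\nabla\delta_k(X)$, where the $\lambda_k$ are close to $1$.

Suppose that the pair is bilinear. By Proposition \ref{lie} there is $h\in\g$ with $hX^0=0$ and $U^0\circ h=2U^0$. The group $g=e^{th}$ preserves the space of quadratic forms that vanish on the matrices $X$ of the germ. The parametrization $X_{kk}=d_k^2$, $X_{k,k+1}=-d_kd_{k+1}$ shows that this space is spanned by $\delta_1,\delta_2,\delta_3$. Its only members of rank three are the multiples of the $\delta_k$, so $\delta_k\circ g=\mu_k\delta_k$.

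Hence $g$ preserves the span of the three variables of each $\delta_k$. Intersecting these spans, we see that $g$ multiplies $X_{22}$ and $X_{33}$ by scalars, and the scalars equal $1$ because $gX^0=X^0$. Then $(X_{23}\circ g)^2=(1-\mu_2)X_{22}X_{33}+\mu_2X_{23}^2$, which forces $\mu_2=1$. This contradicts the equality $\sum\mu_k\nabla\delta_k(X^0)=U^0\circ g=e^{2t}\sum\nabla\delta_k(X^0)$.

\medskip
The local character of the description in \cite{Kos} is also essential, because a global system must be exponentially large.

\begin{proposition}
{\rm i)} If polynomials $f_1,\dots,f_n$ vanish on $\CC(\cop(p))$ and have independent differentials on a dense subset of it, then $\sum_i(\deg f_i-1)\ge p\,2^{p-1}$.

{\rm ii)} Let $\Theta(X)$ be an $m\times m$ matrix of linear forms with $\det\Theta\not\equiv0$, and let $\mathcal L$ be a linear map. If the system $\Theta(X)w=0$, $\mathcal Lw=U$ is solvable for every $(X,U)\in\CC(\cop(p))$, then $m\ge p\,2^{p-1}$.
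\end{proposition}

\begin{proof}
In i), the pairs $(X,0)$ with $X$ interior form an open subset of the complementarity set. So $f(X,0)\equiv0$, and $\Delta(X):=\det\frac{\partial f}{\partial U}(X,0)$ is a nonzero polynomial. In ii) put $\Delta:=\det\Theta$. Every boundary point $X$ is complementary to a ray $\{tU:t\ge0\}$ with $U\neq0$. So in both cases $\Delta$ vanishes on the boundary.

For each nonempty $P$, the boundary contains all $X$ such that $X_P\succeq0$ has corank one and a positive kernel vector, while the other entries of $X$ are positive. These matrices are Zariski dense in the irreducible hypersurface $\det X_P=0$. Hence $\Delta$ is divisible by $\prod_P\det X_P$, which has degree $p\,2^{p-1}$.
\end{proof}

\section{Conclusion}

We have determined the reach of bilinear complementarity equations in the original variables. Relations valid on the whole complementarity set give a nonsingular optimality system only for homogeneous cones, and they are independent at all strictly complementary pairs only for symmetric cones. Equations valid near a pair add exactly one more building block, the twisted cubic, together with its dual. Every other pair requires equations of a different type or additional variables, as in \cite{Kos}. A natural next problem is to find the least number of additional variables that a given pair needs.

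\appendix
\section{Proofs of auxiliary statements}

Every homogeneous cone has the following matrix realization \cite{Ishi15}; see also \cite{Chua}. There is a space $\mathcal T$ consisting of all lower triangular matrices with $r\times r$ blocks whose diagonal blocks are scalar and whose block $(l,k)$, $l>k$, lies in a prescribed linear space. The space $\mathcal T$ is closed under multiplication, and $TT^\top\in V:=\{S+S^\top:S\in\mathcal T\}$ for all $T\in\mathcal T$. The cone is linearly isomorphic to the set $\K$ of positive semidefinite matrices in $V$. The group $\mathcal T_+$ of elements of $\mathcal T$ with positive diagonal has dimension $n$ and acts simply transitively on $\inte\K$ by $x\mapsto TxT^\top$.

\begin{proposition}\label{normal}
The group $\mathcal T_+$ has at most $3^r$ orbits in $\CC(\K)$. Each orbit contains a pair of the following form, for some disjoint sets $I,J\subset\{1,\dots,r\}$: the matrix $x$ is block diagonal, with identity blocks at the positions in $I$ and zero blocks elsewhere, and the functional $s$ is the sum of the diagonal scalars at the positions in $J$.
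\end{proposition}

\begin{proof}
We use induction on $r$. Let $(x,s)\in\CC(\K)$. Separating the first block, write
\[
x=\begin{pmatrix}\xi E&v^\top\\ v&x'\end{pmatrix},\qquad T_w=\begin{pmatrix}E&0\\ w&E\end{pmatrix}\in\mathcal T_+ .
\]
Write $s=(\sigma,\ell,s')$ accordingly, so that $sx=\sigma\xi+\ell(v)+s'x'$. The lower right blocks of the elements of $\K$ form a cone $\K'$ of the same type, and $x'\in\K'$, $s'\in\K'^*$.

The quadratic polynomial $\psi(w):=\sigma+\ell(w)+s'(ww^\top)$ is nonnegative, since it is the value of $s$ at $T_w\operatorname{diag}(E,0)T_w^\top\in\K$. The action of $T_w$ on $x$ replaces $v$ by $v+\xi w$. The composition of $s$ with this action is $(\psi(w),\psi'(w),s')$.

If $\xi>0$, we can make $v=0$. Then $sx=0$ gives $\sigma=0$, and $\psi\ge0$ gives $\ell=0$. If $\xi=0$, then $v=0$, and all $T_w$ fix $x$. A nonnegative quadratic polynomial attains its minimum, so we can make $\ell=0$.

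In both cases we arrive at $v=0$, $\ell=0$, $\sigma\xi=0$ and $(x',s')\in\CC(\K')$. Scaling the first block makes $(\xi,\sigma)$ equal to $(1,0)$, $(0,1)$ or $(0,0)$. It remains to apply the induction hypothesis to $(x',s')$, using the matrices $\operatorname{diag}(E,T')\in\mathcal T_+$.
\end{proof}

\begin{proposition}\label{fixed}
If a connected unipotent linear group $N$ preserves a closed cone $\mathcal C\ne\{0\}$, then it fixes a nonzero vector of $\mathcal C$.
\end{proposition}

\begin{proof}
The Lie algebra of $N$ is nilpotent, so it has a basis $Y_1,\dots,Y_d$ such that $Y_1,\dots,Y_k$ span an ideal for every $k$. Suppose that a nonzero $v\in\mathcal C$ is annihilated by $Y_1,\dots,Y_{k-1}$. The common kernel of these matrices is $N$-invariant, so it contains the polynomial curve $e^{tY_k}v$. The leading coefficient of this curve is nonzero, lies in $\mathcal C$, and is annihilated by $Y_1,\dots,Y_k$. Induction on $k$ completes the proof.
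\end{proof}

\end{document}
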